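# Small-Step SGD Irreversibly Prunes a Max-Pooling CNN on Dense Orthogonal Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-pooling convolutional network on images built from $d$ orthogonal patterns has VC dimension exponential in $d$. Earlier analyses explain why gradient methods nevertheless generalize by using the structure of the labels. We show that stochastic gradient descent (SGD) destroys most of this capacity, whatever the labeling rule. We assume a network without biases, balanced classes, and a density condition on the inputs, which holds for the distribution behind the exponential VC bound.

Suppose that the learning rate is sufficiently small, and that the batch size and the ratio of the initial weights to the learning rate are polynomial in $d$. Then after $\mathrm{poly}(d)$ steps every filter responds to only $O(\log d)$ patterns, and no later gradient step can undo this. Consequently, $d^{O(\log d)}$ examples keep the test error close to the training error, for every width and at all later times. We prove that this order of the exponent is necessary, using exponentially wide networks whose output layer is trained last.

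For pattern detection with label noise, trained with the hinge loss, a fixed output layer and batch size one, we show more. Filters shrink to constant size under polynomial overparameterization, and at any width $d^{O(\log\log d)}$ steps and examples erase every spurious pattern.

## 1 Introduction

Overparameterized networks can fit arbitrary labels, and in experiments SGD finds such fits (Zhang et al., 2017). Explanations of generalization therefore usually accept that the full capacity of the network is available to the algorithm. They then argue that on well-structured data the algorithm does not use it.

Brutzkus & Globerson (2020) gave a concrete instance of this puzzle. Their images consist of orthogonal patterns, and their network has a convolution, a ReLU, max pooling and a linear output. They proved that the VC dimension is exponential in $d$, and observed that SGD generalizes anyway when one pattern determines each class. To account for this they proposed the Pattern Statistics Inductive Bias (PSI), a condition that ties the learned weights to pattern frequencies. Their work leaves a more basic question open: how much of the exponential capacity can SGD reach at all?

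We answer this question for dense inputs, balanced classes and small learning rates. Our results are as follows.

1. **SGD prunes every filter.** Let the batch size be $B$ and let the initial weights be at most $\Lambda$ times the learning rate. After $\mathrm{poly}(Bd\Lambda)$ steps, each filter responds to $O(\log(Bd\Lambda))$ patterns. This holds for every labeling rule and all filters simultaneously, and it is permanent (Theorem 4.1).
2. **Pruning implies generalization.** From then on, $d^{O(\log(Bd\Lambda))}$ examples keep the training and test errors close. The bound involves no norm, margin, width or training time (Theorem 5.1).
3. **The exponent is tight.** Let $R$ be the ratio of the initialization scale to the learning rate, with $d\le R\le 2^{d^{0.1}}$. There is a distribution on which a network of width $4^d$, trained layer by layer, memorizes $d^{\Omega(\log R)}$ noisy labels (Theorem 6.1).
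4. **Spurious patterns are pruned further.** On dense instances of the original pattern detection problem, with label noise allowed and batch size one, filters shrink to constant size when the width is polynomial in the sample size. With $d^{O(\log\log d)}$ steps and examples, all spurious patterns disappear at any width (Theorem 7.1).

The mechanism comes from max pooling. An example that activates a filter updates exactly one of its coordinates. The sum of the coordinates therefore follows the running sum of the labels, which is one random walk shared by all filters. A filter can follow this walk only a limited distance downward. When the walk goes farther, the filter must have been inactive on many examples, and so it must have lost nearly all of its patterns.

## 2 Related Work

The setting and the VC lower bound are due to Brutzkus & Globerson (2020). Brutzkus & Globerson (2021) proved $O(d)$ sample complexity for layerwise training, and Yu et al. (2019) studied a related detection task. These analyses rely on discriminative patterns that determine the label. Our main theorems allow any balanced labels, at the price of a quasi-polynomial bound.

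General bounds for CNNs depend on the number of parameters (Long & Sedghi, 2020) or on weight norms (Vardi et al., 2022). Stability bounds depend on the number of steps (Hardt et al., 2016). Qiao et al. (2024) and T. Liang et al. (2026) bound the generalization gap of solutions that are stable under a large learning rate. Those bounds weaken as the learning rate decreases, whereas ours require it to be small.

The closest result in spirit is that of Boursier & Flammarion (2025). They show that gradient flow from a small initialization fails to interpolate a large sample from a noisy linear teacher, for two-layer ReLU networks of any width. Their proof uses the alignment of neurons with the teacher, while ours needs no teacher. S. Liang et al. (2026) prove a collapse of effective width for noisy SGD with weight decay, with a bound that grows with the training set.

The idea that gradient noise drives a network into absorbing, simpler subnetworks appears in Chen et al. (2023). Dufort-Labbé et al. (2024) model the death of a ReLU as an absorbed random walk, a picture we use in Section 7. To our knowledge, the conservation law that prunes all filters at once and the resulting capacity bounds are new.

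## 3 The Orthogonal Patterns Problem with Arbitrary Labels

**Data Generating Distribution:** Let $p_1,\dots,p_d$ be orthonormal patterns. An image consists of $n$ distinct patterns, and we identify it with the set $x\subseteq[d]$ of their indices. We say that $x$ *avoids* $U$ if $x\cap U=\emptyset$.

A distribution $\mathcal D$ over pairs $(x,y)$ with $y\in\{\pm1\}$ is *balanced* if $\mathbb P(y=1)=1/2$. It is *$\theta$-dense*, for $0<\theta<1$, if
$$\mathbb P(x\text{ avoids }U)\le\theta^{|U|}\quad\text{for all }U\subseteq[d].$$
No other relation between $x$ and $y$ is assumed.

Brutzkus & Globerson (2020) use two distributions in which $x$ contains one of $p_1,p_2$, chosen uniformly, and an independent set of $n-1$ spurious patterns.

- In $\mathcal D_{vc}$, we have $d=2n$, the spurious patterns are paired, and one is chosen uniformly from each pair. This distribution underlies the exponential VC bound, and it is $\frac12$-dense.
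- In $\mathcal D_u$, the spurious set is uniform. This distribution is $\theta$-dense with $\theta=\max\{\frac12,1-\frac{n-1}{d-2}\}$, which is bounded away from 1 when $d=O(n)$.

**Neural Architecture:** The network has an even number $k$ of filters $w^{(j)}$, with output weights $a_j$. Writing $w_{ji}=w^{(j)}\cdot p_i$, it computes
$$N(x)=\sum_{j=1}^k a_j\max_{i\in x}\max\{w_{ji},0\}.\tag{1}$$
It predicts $+1$ if $N(x)>0$ and $-1$ otherwise.

The filter $\sum_{i\notin x}p_i$ outputs 0 on $x$ and 1 on every other image, and the filter $\sum_ip_i$ always outputs 1. Hence $2m+2$ filters can fit any labels on $m$ distinct images.

**Live Patterns:** Pattern $i$ is *live* in filter $j$ if $w_{ji}>0$, and *dead* otherwise. On input $x$, the filter *selects* the live pattern of $x$ with the largest $w_{ji}$, with ties going to the smaller index. Let $\xi_j(x)$ be the selected pattern, or the zero vector if $x$ avoids the live set.

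**Training Algorithm:** The training set $S$ consists of $m$ IID examples. Each step draws $B$ examples from $S$ uniformly with replacement and performs the usual update
$$w^{(j)}\leftarrow w^{(j)}-\frac{\eta}{B}\sum_{(x,y)\in\text{batch}}a_j\,y\,\ell'(yN(x))\,\xi_j(x).\tag{2}$$
We assume that $|\ell'(z)+1|\le|z|$ for $|z|\le\frac12$. This covers the hinge loss, the square loss $\frac12(1-z)^2$ and the logistic loss $2\log(1+e^{-z})$.

Half of the output weights start at $+1$ and half at $-1$, and we call the filters *positive* and *negative* accordingly. The output weights are either fixed or trained by SGD with the same learning rate. *Basic SGD* means the hinge loss, fixed output weights and $B=1$.

For an integer $\Lambda\ge1$, an initialization is *$\Lambda$-small* if $w_{ji}\le\Lambda\eta$ for all $j,i$. A Gaussian initialization with standard deviation $\sigma_g$ is $\Lambda$-small with probability $1-\delta$ for $\Lambda=\lceil(\sigma_g/\eta)\sqrt{2\log(kd/\delta)}\rceil$. In particular, sufficiently small $\sigma_g$ gives $\Lambda=1$.

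**Continuations:** After the first steps we allow much more general training. A *continuation* is any sequence of operations of the following two kinds:

- replacing a filter by a nonnegative multiple of itself plus a linear combination of its live patterns;
- changing the output weights arbitrarily.

This includes SGD with any loss, data order, batch size and learning rate schedule, with or without weight decay. A dead coordinate is only ever multiplied by a nonnegative number, so **live sets never grow**, either under Eq. 2 or in a continuation.

## 4 SGD Prunes Every Filter

**Theorem 4.1.** *Let $\mathcal D$ be balanced and $\theta$-dense, and let $0<\delta<1$. Define*
$$L=Bd(\Lambda+2),\qquad t_0=\left\lceil\frac{256L^2}{B\delta^2}\right\rceil,\qquad M=Bt_0,\qquad J=\left\lfloor\log_{1/\theta}\frac{2800L}{\delta^3}\right\rfloor.$$
*Assume that $m\ge2M^2/\delta$ and $\eta\le1/(30kM^2)$. For the hinge loss with fixed output weights, $\eta\le1/(k(\Lambda+t_0))$ suffices. Then, with probability at least $1-\delta$ over $S$ and the batches, the following holds for every $\Lambda$-small initialization. After $t_0$ steps, and throughout every continuation, every filter has at most $J$ live patterns.*

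For example, take basic SGD on the inputs of $\mathcal D_{vc}$, with $\Lambda=1$ and constant $\delta$. A Gaussian filter starts with about $d/2$ live patterns. After $O(d^2)$ steps, no filter has more than $\log_2d+O(1)$.

The proof is in Section B, and its idea is as follows. While the output of the network is small, a step of basic SGD changes the sum of the coordinates of a positive filter by $\eta y$, unless the image avoids the live set. Thus
$$\frac1\eta\sum_i\big(w_{ji}(t)-w_{ji}(0)\big)=\sum_{s\le t}y_s-\sum_{s\le t}y_s\,\mathbb 1\{x_s\text{ avoids the current live set}\}.\tag{3}$$

A coordinate stops moving once it is nonpositive, so the left side is at least $-L$. The first sum on the right is a simple random walk, and it reaches $-3L$ within $O(L^2)$ steps. By then at least $L$ of the $O(L^2)$ images must have avoided the live set. By density, only a set of size $O(\log L)$ is avoided that often. The random walk does not depend on the filter, so no union bound over filters is needed.

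## 5 Pruning Implies Good Generalization

Let $\mathrm{err}_S$ and $\mathrm{err}_{\mathcal D}$ denote the training and test classification errors.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, with probability at least $1-2\delta$, every network $N$ obtained from $t_0$ steps of SGD followed by any continuation satisfies*
$$|\mathrm{err}_{\mathcal D}(N)-\mathrm{err}_S(N)|\le C\sqrt{\frac{(d+1)^J+\log(1/\delta)}{m}},$$
*where $C$ is a universal constant.*

*Proof.* The output of a filter depends only on which of its live patterns appear in $x$. By Theorem 4.1, $N$ is therefore a multilinear polynomial of degree at most $J$ in the indicators $\mathbb 1\{i\in x\}$. These polynomials form a linear space of dimension at most $(d+1)^J$, and the space does not depend on $S$. The VC dimension of their signs is at most this dimension.

For a class of VC dimension $V$, with probability $1-\delta$ all training and test errors differ by at most $C\sqrt{(V+\log(1/\delta))/m}$ (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). $\square$

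Fix $\theta$ and $\delta$, and let $B$ and $\Lambda$ be polynomial in $d$. Then $d^{O(\log d)}/\epsilon^2$ examples give a gap of at most $\epsilon$. In particular, on that many random labels the training error stays above $\frac12-\epsilon$ forever, however wide the network is.

The same loss of capacity limits what SGD can learn. Take the inputs of $\mathcal D_{vc}$, assume that $J<n$, and let $y$ be the parity of $J+1$ of the $n$ binary choices. This label is orthogonal to every polynomial of degree $J$. Hence $\mathbb E[yN(x)]=0$, and after step $t_0$ the expected hinge loss never falls below 1, which is the loss of the zero network.

## 6 A Matching Lower Bound

One might hope that a better analysis, or a longer initial phase, would give a polynomial bound. The next theorem rules this out. It concerns layerwise training, in the style of Brutzkus & Globerson (2021). We run basic SGD for $T$ steps, and then run hinge-loss SGD on the output weights alone. For $T\ge t_0$ this is one of the procedures covered by Theorem 5.1.

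**Theorem 6.1.** *Let $d=2n$, let $R$ be an integer with $d\le R\le2^{d^{0.1}}$, and put $r=\lfloor\frac12\log_2R\rfloor$. There is a balanced $\frac34$-dense distribution, on which every classifier has test error at least $\frac14$, with the following property. Take*
$$m=\lfloor d^{r/4}\rfloor,\qquad k=4^d,\qquad\text{any }T\ge0,\qquad\eta\le\frac1{k(dR+T)},\qquad\sigma_g=R\eta.$$
*Then layerwise training from the Gaussian initialization reaches zero training error with probability $1-o(1)$ as $d\to\infty$, uniformly in $R$ and $T$.*

The initialization here is $dR$-small with probability $1-o(1)$, so Theorem 5.1 prevents overfitting once $m\ge d^{C\log R}$. Thus, for layerwise training in this range of $R$, the worst-case number of examples needed to prevent overfitting is
$$d^{\,\Theta(\log(\sigma_g/\eta))}.$$

The proof is in Section C. We construct labels for which a large family of disjunctions of $r$ patterns is positively correlated with $y$, while none of their sub-disjunctions is. The coordinates of a filter with such a live set rise together and never die. There are $d^{\Omega(r)}$ such sets, and the corresponding features can fit every labeling of the sample.

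## 7 Label Noise and Relation to PSI

We now return to pattern detection. The inputs come from $\mathcal D_{vc}$, or from $\mathcal D_u$ with $\rho\le n/d\le1-\rho$. The label is $+1$ if $1\in x$ and $-1$ if $2\in x$, and it is then flipped independently with probability $\nu\in[0,\frac12]$. The case $\nu=\frac12$ gives purely random labels.

**Theorem 7.1.** *Fix $\rho>0$, $\nu$ and $\delta>0$. There is a constant $C$ such that, for every fixed $c\ge1$ and all sufficiently large $d$, the following holds. Run basic SGD for $T$ steps from a fixed $d$-small initialization, with $\eta\le1/(k(d+T))$.*

*(a) Let $T=\lceil d^{C\log\log d}\rceil$ and $m\ge T^3$, with $k$ arbitrary. With probability at least $1-\delta$, no positive filter has a live pattern other than $p_1$, and no negative filter has a live pattern other than $p_2$.*

*(b) Let $m\ge d^C$, $k\le m^c$ and $T=\lfloor m^{1/3}\rfloor$. With probability at least $1-\delta$, every filter has at most $28c+30$ live patterns.*

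*Both conclusions persist throughout every continuation.*

The proof is in Section D. For part (a), we use the cancellation in the last sum of Eq. 3 to reduce the live sets to size $O(\log\log d)$. Few distinct filters then remain, and we follow each of them until its spurious patterns die. For part (b), we compare the spurious coordinates with independent absorbed random walks.

Part (b) shows that pruning matters at polynomial scales. By the proof of Theorem 5.1, if $m\ge d^{C+28c+31}$ then the training error stays above $\nu-o(1)$ forever. This is so even with $m^c$ filters, although $2m+2$ suffice to memorize $m$ distinct images.

**Relation to PSI:** If basic SGD continues after part (a), the network always has the form
$$N(x)=\alpha\,\mathbb 1\{1\in x\}-\beta\,\mathbb 1\{2\in x\},\qquad\alpha,\beta\ge0.$$
No flipped label receives a positive margin again.

Suppose also that $\nu=0$, that $p_1$ starts live in some positive filter, and that $p_2$ starts live in some negative filter. These coordinates never decrease, so $\alpha,\beta>0$. The test error is then zero, and every detection ratio of Brutzkus & Globerson (2020) is exactly zero. For these sample sizes and learning rates, the PSI inequalities hold with both constants equal to zero.

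## 8 Conclusions

On dense orthogonal patterns with balanced classes, small-step SGD from a small initialization soon turns a max-pooling CNN into a polynomial of logarithmic degree, and the network remains one. The fluctuations of the class counts are enough to cause this. The ratio of the initialization scale to the learning rate controls how much capacity can survive.

The permanence of the pruning relies on exact orthogonality and on the absence of biases. Our lower bound uses exponential width and a trained output layer. We do not know whether it also holds when the output layer stays fixed, or what replaces pruning for nearly orthogonal patterns.

## A Auxiliary Facts

**Fresh draws.** The first $M$ indices drawn by SGD are distinct except with probability at most $M^2/(2m)$. Conditioned on their being distinct, the drawn examples are IID from $\mathcal D$.

**Random walks.** For a simple random walk $W$ started at 0 and positive integers $h,M$,
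$$\mathbb P\Big(\min_{s\le M}W_s>-h\Big)=\mathbb P(-h<W_M\le h)\le\frac h{\sqrt M}.\tag{4}$$
The equality is the reflection principle. The interval contains $h$ integers of the right parity, and each has probability at most $1/\sqrt M$.

**Avoided sets.** For $M$ IID images from a $\theta$-dense distribution, a union bound gives
$$\mathbb P(\text{some set of size }r\text{ is avoided by at least }L\text{ of them})\le2^d\binom ML\theta^{rL}\le2^d\left(\frac{eM\theta^r}{L}\right)^L.\tag{5}$$

**Heights and types.** Consider basic SGD from a $\Lambda$-small initialization, with $\eta\le1/(k(\Lambda+T))$. During the first $T$ steps every coordinate is at most $(\Lambda+T)\eta$, so $|N|\le\frac12$. Each step therefore adds exactly $a_jy\eta$ to the selected coordinate of filter $j$.

Define the *height* of pattern $i$ as $h_i=\max\{\lceil w_{ji}/\eta\rceil,0\}$. The selected height changes by $a_jy$, and a pattern is dead exactly when its height is 0. Live patterns of equal height are ranked by $w_{ji}/\eta-\lceil w_{ji}/\eta\rceil$ and then by index. This order never changes.

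The *type* of a filter consists of its sign and the list of its live patterns in this order, together with their heights. Filters of the same type select the same pattern on every image, and so they keep sharing a type. The number of types with at most $r$ live patterns and heights at most $H$ is at most $2(dH+1)^r$.

## B Proof of Theorem 4.1

**The good event.** Let $(x_s,y_s)$, $s\le M$, be the examples drawn in the first $t_0$ steps, and let $W_s=y_1+\dots+y_s$. At a cost of $M^2/(2m)\le\delta/4$ in probability, we may treat these examples as IID. Note that $256L^2/\delta^2\le M\le257L^2/\delta^2$.

By Eq. 4, except with probability $8L/\sqrt M\le\delta/2$, the walk visits both $4L$ and $-4L$ by time $M$. Since $B\le L$, this implies:

(E1) For each $a\in\{\pm1\}$ there is $t\le t_0$ with $aW_{Bt}\le-3L$.

The definition of $J$ gives $eM\theta^{J+1}/L\le257e\delta/2800\le\delta/4$. By Eq. 5 and $L\ge3d$, the following fails with probability at most $2^d(\delta/4)^L\le\delta/4$:

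(E2) No set of $J+1$ patterns is avoided by $L$ of the $M$ images.

Neither event involves the network. We assume both from now on.

**The coefficients of the updates.** We claim that during the first $t_0$ steps, for every filter $j$ and draw $s$,
$$-a_j\ell'(y_sN(x_s))=a_j(0)(1+e_{js}),\qquad|e_{js}|\le1/M.\tag{6}$$

For the hinge loss with fixed output weights, the coordinates are at most $(\Lambda+t_0)\eta$. Hence $|N|\le\frac12$ and $e_{js}=0$.

In the general case put $\varepsilon=1/(3M)$. Suppose inductively that so far $|N|\le\varepsilon$ on all images and $|a_j-a_j(0)|\le\varepsilon$. Then Eq. 6 holds so far, because $(1+\varepsilon)^2-1\le1/M$. Each step moves a coordinate by at most $2\eta$, so after the next step all coordinates are at most $(\Lambda+2t_0)\eta\le3M\eta$. The total change in an output weight is at most $t_0\cdot2\eta\cdot3M\eta\le\varepsilon$. Finally, $|N|\le2k\cdot3M\eta\le\varepsilon$. This completes the induction.

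**The conservation law.** Fix a filter $j$ and put $a=a_j(0)$. Take $t$ from (E1). Call draw $s\le Bt$ a *miss* if $x_s$ avoids the live set of the filter at the start of the step in which $s$ is used.

An initially dead coordinate never moves. An initially live coordinate starts at no more than $\Lambda\eta$, moves by at most $2\eta$ per step, and stops once it is nonpositive. So no coordinate ends more than $(\Lambda+2)\eta$ below its initial value. Summing Eq. 2 over coordinates and steps, and using Eq. 6, gives
$$-L\le\frac B\eta\sum_i\big(w_{ji}(t)-w_{ji}(0)\big)=\sum_{\substack{s\le Bt\\ s\text{ not a miss}}}a\,y_s(1+e_{js})\le aW_{Bt}+\#\{\text{misses}\}+1.$$
There are thus at least $2L-1\ge L$ misses.

Live sets never grow, so each of these images also avoids the live set at time $t_0$. By (E2), that set has at most $J$ elements. It cannot grow in any continuation. $\square$

## C Proof of Theorem 6.1

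Throughout this section $d$ is sufficiently large. We have $\frac12\log_2d-1\le r\le\frac12d^{0.1}$. The initialization is $dR$-small except with probability $d4^de^{-d^2/2}$, so the description by heights and types applies during the first $T$ steps.

### C.1 The distribution

For $z\in\{0,1\}^n$, let the image contain pattern $i$ if $z_i=0$ and pattern $n+i$ if $z_i=1$. Put $\varepsilon=\frac54(\frac23)^r$. An example is generated as follows.

1. Draw a uniform sign $y^*$.
2. If $y^*=1$, set $q=\frac12$. Otherwise set $q=\frac34$ with probability $\varepsilon$, and $q=\frac14$ with probability $1-\varepsilon$.
3. Draw the $z_i$ as IID Bernoulli$(q)$ variables.
4. Obtain $y$ by flipping $y^*$ independently with probability $\frac14$.

The distribution is balanced and $\frac34$-dense, and every classifier has error at least $\frac14$.

For $V\subseteq[n]$, let $\mathrm{OR}_V(x)=\mathbb 1\{x\cap V\ne\emptyset\}=1-\prod_{i\in V}z_i$ and $f(V)=\mathbb E[y\,\mathrm{OR}_V(x)]$. If $|V|=l$, then
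$$f(V)=2^{-l-2}g(l),\qquad g(l)=\varepsilon(3/2)^l+(1-\varepsilon)2^{-l}-1.$$
The function $g$ is convex, with $g(0)=0$ and $g(r-1)\le\frac56+2^{1-r}-1\le0$. Also $g(r)\ge\frac14$. Hence $f(V)\le0$ for $|V|<r$, and $f(V)\ge\gamma:=2^{-r-4}$ for $|V|=r$.

Let $\hat f$ be the empirical version of $f$ on $S$. The quantity $m\gamma^2/r^2$ grows faster than any power of $d$. By Hoeffding's inequality and a union bound over $2^n$ sets, with probability $1-o(1)$ we have $|\hat f-f|\le\gamma/(4r)$ everywhere. Put $\beta=\gamma/(2r)$. Then every $U\subseteq[n]$ of size $r$ satisfies
$$v_U:=\hat f(U)/r\ge\beta,\qquad\hat f(V)\le|V|\,v_U\quad\text{for all }V\subseteq U.\tag{7}$$

### C.2 Live sets of size $r$ survive

Fix $S$ satisfying Eq. 7, and fix such a set $U$. Consider a positive filter with live set $U$ whose vector $u=(w_{ji}/\eta)_{i\in U}$ starts in $(R,R+1)^U$. Let $\bar u$ be the mean of the entries of $u$. Define
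$$u^\circ=u-\bar u\mathbf 1,\qquad G(u)=\sqrt{\|u^\circ\|^2+\beta^{-2}},\qquad\Phi(u)=\bar u-G(u).$$
Since $\Phi(u)\le\min_iu_i$, all patterns of $U$ are live as long as $\Phi>0$.

Let $\Delta$ be the next increment of $u$ from such a state, so that $\|\Delta\|\le1$. Sort the entries as $u_{(1)}\ge\dots\ge u_{(r)}$ in the order of selection, and let $V_l$ be the set of the top $l$ patterns. A pattern of $V_l$ is selected exactly when the image meets $V_l$. Therefore $\sum_{i\in V_l}\mathbb E\Delta_i=\hat f(V_l)$.

In particular, $\bar u$ has drift $v_U\ge\beta$. Summation by parts and Eq. 7 give
$$\langle u^\circ,\mathbb E\Delta\rangle=\langle u,\mathbb E\Delta-v_U\mathbf 1\rangle=\sum_{l<r}\big(u_{(l)}-u_{(l+1)}\big)\big(\hat f(V_l)-l\,v_U\big)\le0.$$
By concavity of the square root,
$$G(u+\Delta)-G(u)\le\frac{2\langle u^\circ,\Delta\rangle+1}{2G(u)}.$$
Thus $G$ has drift at most $\beta/2$, and $\Phi$ has drift at least $\beta/2$.

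The increments of $\Phi$ are at most 2 in absolute value. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(-\beta\Phi/8)$, stopped when $\Phi\le0$, is a supermartingale.

We have $\beta^{-1}\le32r\sqrt R$, so initially $\Phi\ge R-\sqrt r-\beta^{-1}\ge R/2$. By the maximal inequality, for any $T$, the probability that a pattern of $U$ dies within $T$ steps is at most
$$e^{-\beta R/16}\le\exp\big(-\sqrt R/(512r)\big)=o(d^{-r}).\tag{8}$$

### C.3 The features span all disjunctions of size $r$

For each $U$, fix one positive type with live set $U$ and all heights equal to $R+1$. A positive Gaussian filter has this type with probability at least $2^{-d}(20Rr)^{-r}\ge3^{-d}$. There are $4^d/2$ positive filters. By a Chernoff bound and a union bound, with probability $1-o(1)$ each chosen type is taken by at least $r+1$ filters. By Eq. 8, with probability $1-o(1)$ none of these types loses a pattern.

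Take $r+1$ filters of the type chosen for $U$. Their initial restrictions to $U$ are almost surely affinely independent. Hence some linear combination of them, with coefficients summing to zero, equals the all-ones vector.

These filters receive identical updates, so the same relation holds after $T$ steps. They also select the same pattern on every image. The same linear combination of their outputs is therefore exactly $\mathrm{OR}_U$.

### C.4 These disjunctions fit every labeling

Choose $r$ disjoint blocks in $[n]$, each of size $b=\lfloor n/r\rfloor\ge d^{0.9}/2$. Write $z_l$ for the restriction of $z$ to block $l$. For training example $s$, let $v^s_l$ be $z^s_l$ with its mean entry subtracted from each entry. Define
$$F_s(z)=\prod_{l=1}^r\langle v_l^s,z_l\rangle.$$
Expanding gives $F_s=\sum_Uc_U\prod_{i\in U}z_i$, with $|U|=r$ and $\sum_Uc_U=0$. Hence $F_s=-\sum_Uc_U\mathrm{OR}_U$ lies in the span of the features.

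We apply Hoeffding's inequality twice.

- Except with probability $2mr\,e^{-b/200}$, every block of every example has mean in $[\frac15,\frac45]$. Then $F_s(z^s)=\prod_l\|v_l^s\|^2\ge(b/7)^r$.
- For $s'\ne s$, condition on $z^s$ and on the value of $q$ in example $s'$. Then $\langle v_l^s,z_l^{s'}\rangle$ is a sum of independent terms with total mean zero. Except with probability $2m^2r\exp(-2b^{1/3})$, all these inner products have absolute value at most $b^{2/3}$.

Both failure probabilities are $o(1)$, because $\log m\le d^{0.1}\log d$. On the remaining event,
$$\frac{\sum_{s'\ne s}|F_s(z^{s'})|}{F_s(z^s)}\le\big(7d^{1/4}b^{-1/3}\big)^r<1.$$
The matrix $(F_s(z^{s'}))_{s,s'}$ is strictly diagonally dominant, and hence invertible. In particular, the features linearly separate $S$.

Hinge-loss SGD on the output weights is the margin perceptron, which makes finitely many updates on separable data. Every example is almost surely drawn infinitely often, so the final network has zero training error. $\square$

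## D Proof of Theorem 7.1

In both parts $T^2/m=o(1)$, so we treat the first $T$ draws as IID. The distribution is $\theta$-dense for a constant $\theta<1$. Implicit constants may depend on $\rho,\nu,\delta$.

We argue for positive filters. The argument for negative filters follows by exchanging $p_1$ with $p_2$ and $y$ with $-y$. Let $A_s$ be the spurious part of $x_s$. It is independent of $y_s$ and of the choice between $p_1$ and $p_2$.

### D.1 Part (a)

Assume first that $\nu<\frac12$. Let $Q_s$ be the set of live spurious patterns before step $s$, and let $I_s=\mathbb 1\{A_s\cap Q_s=\emptyset\}$. Put $Z=\sum_{i\ne1}h_i$. If $I_s=0$, some pattern is selected. Hence
$$Z_s-Z_{s-1}=y_s-y_sI_s-g_s,\tag{9}$$
where
$$g_s=y_s\mathbb 1\{I_s=0,\ p_1\text{ is selected}\}-y_s\mathbb 1\{I_s=1,\ p_2\text{ is selected}\}.$$
Given the past and $x_s$, the variable $g_s$ is either identically zero, or equals $+1$ with probability $1-\nu$ and $-1$ otherwise.

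**Reduction to $O(\log\log d)$ patterns.** By the gambler's ruin bound, the partial sums of $g_s$ reach $-d^2$ with probability at most $(\nu/(1-\nu))^{d^2}$. There are $e^{O(d\log d)}$ initial types, so with probability $1-o(1)$ this happens for no filter.

Let $T_1=\lceil(40d^2/\delta)^2\rceil$. By Eq. 4, except with probability $\delta/4$, the sum of the labels visits both $5d^2$ and $-5d^2$ by time $T_1$. Let $\tau\le T_1$ be a time at which it equals $-5d^2$. Summing Eq. 9 and using $Z_0\le d^2$ and $Z_\tau\ge0$, we obtain for every positive filter
$$\sum_{s\le\tau}y_sI_s\le-3d^2.\tag{10}$$

Two further events hold with probability $1-o(1)$. First, by Eq. 5, for a suitable $J_0=O(\log d)$ no set of $J_0$ patterns is avoided by $d^2$ of the first $T_1$ images. Second, every spurious set $V$ of size $1\le l<J_0$ and every interval $E\subseteq[T_1]$ satisfy
$$\Big|\sum_{s\in E}y_s\mathbb 1\{A_s\cap V=\emptyset\}\Big|=O\Big(\sqrt{T_1\theta^l\,l\log d}+l\log d\Big).\tag{11}$$
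Indeed, the summands are independent, have mean zero, and have variance at most $\theta^l$. Bernstein's inequality gives Eq. 11 with failure probability at most $2d^{-12l}$. We take a union bound over at most $d^l$ sets, $O(d^8)$ intervals and all $l$.

Let $J_1=\lceil2\log_{1/\theta}\log d\rceil$, and suppose that $|Q_\tau|\ge J_1$. The sets $Q_s$ are nested. By the first event, the steps with $|Q_s|\ge J_0$ therefore contribute less than $d^2$ in absolute value to the sum in Eq. 10.

For each $J_1\le l<J_0$, the steps with $|Q_s|=l$ form an interval on which $Q_s$ is constant. By Eq. 11, these intervals together contribute at most
$$O\Big(d^2\sqrt{\theta^{J_1}J_1\log d}+\log^3d\Big)=o(d^2)$$
in absolute value. This contradicts Eq. 10. Hence at time $T_1$ every filter has fewer than $J_1$ live spurious patterns.

**Extinction.** At time $T_1$, the number of possible types is at most
$$K=2\big(d(d+T_1)+1\big)^{J_1+1}=d^{O(\log\log d)},$$
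and $Z\le Z^*:=d^2+T_1$. Fix one type.

By Eq. 9, $Z$ is a nonnegative supermartingale with increments in $\{-1,0,1\}$. While $Z>0$, it moves with probability at least $p=(1-\theta)/2$. To see this, take any live pattern $i\ne1$, and note that $Z$ moves whenever the image contains both $p_2$ and $p_i$.

Stop $Z$ when it reaches 0 or an integer level $H>Z^*$. It reaches $H$ with probability at most $Z^*/H$. Before stopping, the nonnegative quantity $Z(2H-Z)$ has drift at most $-p$. The expected time to stop is therefore at most $2HZ^*/p$. By Markov's inequality, $Z$ is still positive after $H^2$ further steps with probability at most $3Z^*/(pH)$.

Take $H=\lceil12KZ^*/(p\delta)\rceil$ and apply a union bound over types. Except with probability $\delta/4$, every filter has $Z=0$ by time $T_1+H^2=d^{O(\log\log d)}$. This is at most $T$ when $C$ is large. The total failure probability is at most $\delta/2+o(1)$.

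If $\nu=\frac12$, regard $p_1$ and $p_2$ as spurious, and let $Z$ be the sum of all heights. Then Eq. 9 holds with $g_s=0$, and $Z$ moves with probability at least $1-\theta$ while it is positive. The same proof shows that all patterns die.

### D.2 Part (b)

Apply Theorem 4.1 with $B=1$, $\Lambda=d$ and failure probability $\delta/2$. After $t_0=O(d^4)$ steps, each live set has size $O(\log d)$. By Section B, it is also avoided by some drawn image. In particular, one of $p_1,p_2$ is dead, and for $\mathcal D_{vc}$ the live set contains no complete pair.

Condition on these steps. Fix a positive filter, and let $Q$ be its set of live spurious patterns at time $t_0$. For a fresh spurious set $A$, each of the events $A\cap Q=\emptyset$ and $A\cap Q=\{i\}$, $i\in Q$, has probability at least $\pi=d^{-O(1)}$. Indeed, this probability is $2^{-|Q|}$ for $\mathcal D_{vc}$ and at least $(\rho/2)^{|Q|}$ for $\mathcal D_u$. Choose $C$ so that $T^{1/32}\ge\max\{d+t_0,1/\pi\}$.

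**The pattern $p_2$ dies.** Suppose that $\nu<\frac12$. While $p_2$ is live, it is selected with probability at least $\pi/2$ in each step. Its height therefore has drift at most $-(1-2\nu)\pi/2$, and it starts at no more than $T^{1/32}$. By Azuma's inequality, $p_2$ is dead after $\lceil T^{1/4}\rceil$ further steps, except with probability $\exp(-\Omega(T^{3/16}))$.

If $\nu=\frac12$, we simply wait for the same number of steps. In both cases all heights are now at most $2T^{1/4}$, and at least $T/2$ steps remain.

**Comparison with independent walks.** From now on, given the past and given that a particular $i\in Q$ is selected, the height of $i$ increases with probability at most $\frac12$. For $\nu=\frac12$ this holds because the label is independent of the image.

For $\nu<\frac12$, condition also on $A$, whose top live pattern must be $i$. Then $i$ is always selected if the image contains the dead pattern $p_2$. If the image contains $p_1$, then $i$ is selected only when it outranks $p_1$. Given that $i$ is selected, the label is thus $+1$ with probability $\frac12$ or $\nu$.

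Using extra randomness, we can therefore assign to each move a sign that is at least as large as the move, and that is uniform given the past and the selected pattern. Append this sign to a sequence belonging to the selected pattern, and extend all sequences by independent uniform signs. The resulting sequences are the increments of independent simple random walks, one for each $i\in Q$.

**Few patterns survive.** While $i$ is live, it is selected at every step in which $A\cap Q=\{i\}$ and the image contains a fixed dead member of $\{p_1,p_2\}$. By a Chernoff bound, each $i\in Q$ has at least $\lceil T^{3/4}\rceil$ such steps, except with probability $\exp(-\Omega(T^{31/32}))$.

If $i$ is live at time $T$, its walk must then have stayed above $-\lceil2T^{1/4}\rceil$ for $\lceil T^{3/4}\rceil$ steps. By Eq. 4 this has probability at most $3T^{-1/8}$. By independence, the probability that at least $r$ of the walks do so is at most
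$$\big(3|Q|\,T^{-1/8}\big)^r\le T^{-r/9}\le m^{-r/28}.$$

Take $r=\lceil28(c+1)\rceil$ and apply a union bound over the $k\le m^c$ filters. All failure probabilities after time $t_0$ sum to $o(1)$. On the remaining event, every filter has at most $r-1$ live spurious patterns, and hence at most $r+1\le28c+30$ live patterns in total. $\square$
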